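\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Minimax rates for choice probabilities in binary response models with linear quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately choice probabilities can be estimated from $n$ observations on $d$ covariates when the latent variable has linear conditional quantiles on an interval of levels. Probabilities are truncated to the corresponding range. The covariates may be uniform on an arbitrary convex body, or follow a more general log-concave design. Without smoothness assumptions, the minimax integrated squared error is of exact order $d^{1/2}n^{-2/3}$ once $n\geq d^{3/2}(\log d)^9$. If one covariate is uniform and independent of the others, and the quantile function is $k\geq2$ times differentiable with uniform bounds, the order is $d^{(2k-1)/(2k+1)}n^{-2k/(2k+1)}$ once $n\geq d^2(\log ed)^{2k+1}$. In the latter setting the estimator based on the smoothed maximum score process has the best possible power of $n$. For every bandwidth of the usual order, however, its asymptotic integrated risk is too large by a factor of order at least $d^{1/(2k+1)}$. We also show that this factor cannot be gained at a typical prescribed covariate value.
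\end{abstract}

\section{Introduction}

A binary outcome is commonly modelled as $Y=I\{Y^*\geq0\}$ with a latent variable $Y^*$, and the quantity of most direct interest is then the choice probability $p_w=P(Y=1|W=w)$. \cite{manski1975,manski1985} showed that linearity of one conditional quantile of $Y^*$ identifies its coefficients up to scale, and \cite{horowitz1992} estimated them by maximizing a smoothed score. One quantile, however, determines only one level set of $w\mapsto p_w$. \cite{kordas2006} therefore proposed to estimate many quantiles and to record the proportion that are non-negative at $w$.

The theory of this procedure is due to \cite{volgushev2020}. He proved that, for fixed $d$ and under smoothness of order $k$, it estimates $p_w$ at the one-dimensional rate $n^{-k/(2k+1)}$, although the model allows for heteroskedasticity. He also found that the estimators at different quantile levels are asymptotically independent. The model is meant for situations with many covariates, so the dependence of the error on $d$ matters as much as its dependence on $n$. Fitting $d$ coefficients separately at each level with bandwidth $h$ gives a variance of order $d/(nh)$, and this leads to a squared error of order $(d/n)^{2k/(2k+1)}$. Asymptotic independence might suggest that nothing better is possible.

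The present paper shows that the integrated error can be reduced by a power of $d$, and identifies this power. The reason is geometric. Quantile hyperplanes cannot cross inside the support of the covariates. In a standardized convex body, two hyperplanes at distance $\delta$ near the centre can then be tilted against each other by only about $\delta/\sqrt d$ in most directions. The exceptional directions depend strongly on the body, but the minimax rate does not. Under the quantile restriction alone it is $d^{1/2}n^{-2/3}$ for every convex body, provided that $n$ is slightly larger than $d^{3/2}$. In the smooth case, derivative bounds that hold uniformly over the support act in a similar way. They lower the rate to $d^{-1/(2k+1)}(d/n)^{2k/(2k+1)}$ when $n$ is slightly larger than $d^2$. In these ranges our upper and lower bounds agree up to constants.

The earlier lower bounds for such models that we know of concern a single quantile. \cite{horowitz1993} treats fixed $d$, while \cite{mukherjee2021} and \cite{feng2022} let $d$ grow. Their alternatives need not have linear quantiles at other levels. Regression functions whose level sets are parallel hyperplanes form the monotone single index model [see \cite{balabdaoui2019}]. Rotating level sets are allowed by \cite{kereta2021} and \cite{wu2024}. The latter obtain one-dimensional rates up to logarithms and an approximation term, with constants polynomial in $d$. For observed responses, \cite{yang2017} parametrize non-crossing planes through the geometry of a convex support, and \cite{szendrei2024} interpret non-crossing constraints as shrinkage. We are not aware of earlier work that determines the minimax rate in $n$ and $d$ for the choice probabilities.

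Our upper bounds use a covering estimate for polar bodies. Sharp estimates of this kind were recently obtained by \cite{paouris2026} and \cite{brazitikos2026b}, and we claim no novelty for this ingredient. The new steps are the passage from such an estimate to nested families of half-spaces and to choice probabilities, and the matching lower bounds.

Section~\ref{sec:rough} introduces the setting and treats the model without smoothness. The underlying entropy bound is stated in Section~\ref{sec:ent}. Section~\ref{sec:smooth} deals with smooth models and with the smoothed maximum score estimator. The proofs are collected in an appendix.

\section{The risk under the quantile restriction alone}\label{sec:rough}

Let $W^T=(Z,X^T)$ with $X^T=(1,V^T)$, and let $U=(Z,V^T)^T\in\R^d$, $d\geq2$, collect the non-constant covariates. We identify functions of $w$ with functions of $u$. Fix $T=[a,b]$ with $0<a<b<1$, and consider the following assumptions.

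\begin{itemize}
\item[(M)] We observe $n$ independent copies of $(Y,W)$, where $Y=I\{Y^*\geq0\}$. For all $\tau\in T$ and all $w$ in the support of $W$, the conditional $\tau$-quantile of $Y^*$ is $q_\tau(w)=w^T\beta_\tau$.
\item[(C)] The law of $U$ has a density with values in $[1/\kappa,\kappa]$ with respect to a probability measure $\lambda$. The measure $\lambda$ has a log-concave Lebesgue density and compact support $\Uc$, and $\vol(\Uc)\leq\rho^d(\det\Cov\lambda)^{1/2}$.
\end{itemize}

The uniform distribution on any convex body satisfies (C) with $\kappa=1$ and $\rho=\sqrt{2\pi e}$, because the normal law maximizes entropy for a given covariance. Products of log-concave laws are also covered if each support is at most $\rho$ standard deviations long. The volume condition is needed only for lower bounds.

Since (M) concerns only the levels in $T$, the natural target is the truncated probability
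\begin{equation}\label{eq:pi}
\pi(w):=\min\{\max\{p_w,1-b\},1-a\}=1-b+\int_a^bI\{q_\tau(w)\geq0\}\,d\tau .
\end{equation}
The equality holds because $q_\tau(w)\geq0$ implies $p_w\geq1-\tau$, while $q_\tau(w)<0$ implies $p_w\leq1-\tau$. The estimator of \cite{volgushev2020} has the same target [see equation (3.2) there].

Write $\|\cdot\|$ for the norm of $L^2(\lambda)$. Fix a covariate law satisfying (C). For a class $\Pc$ of models with this covariate law, put
\[
R_n(\Pc):=\inf_{\hat\pi}\sup_{P\in\Pc}\E_P\|\hat\pi-\pi\|^2,
\]
where the infimum is over all estimators. Let $\Pc_0$ be the class of all models satisfying (M).

\begin{theo}\label{theo:rough}
Assume (C), let $n\geq d\geq2$ and put $m_0:=(1+nd^{-3/2})^{1/3}$. Then
\[
c\,\frac dn\,m_0\leq R_n(\Pc_0)\leq C\,\frac dn\,\big(m_0+(\log d)^3\big),
\]
where $C$ depends only on $\kappa$, and $c>0$ only on $\kappa,\rho,a,b$. In particular,
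\[
R_n(\Pc_0)\asymp d^{1/2}n^{-2/3}\qquad\mbox{if }n\geq d^{3/2}(\log d)^9 .
\]
\end{theo}

The upper bound needs no continuity of $\tau\mapsto\beta_\tau$, no density for $Y^*$ and no coefficient of constant sign. The lower bound uses only models in which all quantiles are linear and the coefficient of $Z$ is a positive constant. The usual normalization therefore does not change the rate. For $n^{2/3}\leq d\leq n$, the risk is within a factor $(\log d)^3$ of the parametric order $d/n$.

The exponent of $d$ can be understood as follows. Let $\pi$ rise in $m$ steps of height $1/m$, placed at distance $1/m$ from each other. Tilting every step by $1/(m\sqrt d)$ changes $\pi$ by $1/m$ on a set of probability about $d^{-1/2}$. The tilts have $md$ degrees of freedom, so they cannot be estimated when $m^{-2}d^{-1/2}\approx md/n$. This happens at $m\approx m_0$.

\begin{rem}{\rm
If all quantiles are linear, Theorem~\ref{theo:rough} holds for $p$ itself, with $c$ depending only on $\kappa,\rho$. For the upper bound take $a=1-b=1/(2n)$. For the lower bound take $a=1-b=1/4$ and note that $p=\pi$ in the models used in the proof.}\hfill$\blacksquare$
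\end{rem}

\begin{rem}{\rm
Some condition like (C) is necessary. Suppose that $V$ consists of dummies for $d$ equally likely categories, and that $Z$ is independent and uniform. Then (M) contains $d$ unrelated monotone regression problems with about $n/d$ observations each. The classical lower bound for monotone regression gives a risk of order at least $(d/n)^{2/3}$.}\hfill$\blacksquare$
\end{rem}

\begin{rem}\label{rem:est}{\rm
Our upper bounds are attained by maximizing Manski's score at all levels jointly. More precisely, $\hat\pi$ maximizes
\[
\int_a^b\frac1n\sum_{i=1}^n\big(Y_i-(1-\tau)\big)I\{f(W_i)\geq1-\tau\}\,d\tau
\]
over a finite set of functions $f$ with values in $[1-b,1-a]$. Evaluating the integral shows that this is least squares. The finite set depends on $\lambda$ and on the model class, and we make no claim of computational efficiency.}\hfill$\blacksquare$
\end{rem}

\subsection{Entropy of functions with flat level sets}\label{sec:ent}

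The upper bound in Theorem~\ref{theo:rough} follows from a result that does not involve binary responses. Let $\Qc$ be the class of functions
\[
F(u)=\int_0^1I\{q_s(u)\geq0\}\,ds,
\]
where each $q_s$ is affine and $s\mapsto q_s(u)$ is non-decreasing for every $u\in\Uc$. For a class $\Fc$, let $N(\eps,\Fc)$ be the least number of $L^2(\lambda)$-balls of radius $\eps$ that cover it.

\begin{theo}\label{theo:ent}
Let $\lambda$ have a log-concave density with compact support in $\R^d$, $d\geq2$. With a universal constant $C$,
\[
\log N(\eps,\Qc)\leq C\big(d^{3/4}/\eps+d(\log d)^3\big)\qquad\mbox{for all }\eps>0 .
\]
If $\lambda$ also satisfies the volume condition in (C), then $\log N(\eps,\Qc)\geq c\,d^{3/4}/\eps$ for $\eps\leq c\,d^{-1/4}$, where $c>0$ depends only on $\rho$.
\end{theo}

\section{The risk under smoothness conditions}\label{sec:smooth}

We now turn to a setting close to that of \cite{volgushev2020}, where $Z$ plays a special role and derivatives are bounded uniformly in the other covariates. Fix an integer $k\geq2$ and $L\geq2$.

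\begin{itemize}
\item[(C$'$)] Condition (C) holds, and $\lambda$ is the product of the uniform law on $[-1,1]$ for $Z$ and a law $\nu$ for $V$.
\item[(R)] For $\tau\in T$ we have $q_\tau(w)=\beta_{\tau,1}(z+\ell_\tau(v))$ with $\beta_{\tau,1}>0$, and $\|\ell_a\|\leq L$. For every $v$ in the support of $\nu$, the map $\tau\mapsto\ell_\tau(v)$ is $k$ times continuously differentiable on $T$, with
\[
\partial_\tau\ell_\tau(v)\geq1/L,\qquad|\partial_\tau^j\ell_\tau(v)|\leq L,\quad j=1,\dots,k .
\]
\end{itemize}

Let $\Pc_k$ be the class of models satisfying (M) and (R). The constants in this section may depend on $\kappa,\rho,a,b,k,L$, but not on $n$, $d$ or otherwise on $\nu$.

\begin{theo}\label{theo:smooth}
Assume (C$'$), let $n\geq d^2$ and put $m_k:=(n/d^2)^{1/(2k+1)}$. Then
\[
c\,\frac dn\,m_k\leq R_n(\Pc_k)\leq C\,\frac dn\,(m_k+\log d).
\]
In particular,
\[
R_n(\Pc_k)\asymp d^{-1/(2k+1)}\Big(\frac dn\Big)^{2k/(2k+1)}\qquad\mbox{if }n\geq d^2(\log ed)^{2k+1}.
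\]
\end{theo}

The factor $d^{-1/(2k+1)}$ comes from averaging over $w$. It is not available if the covariate value is fixed before the worst model is chosen.

\begin{theo}\label{theo:point}
Assume (C$'$) and let $n\geq d$. There is a set $\mathcal V_0$ with $\nu(\mathcal V_0)\geq1-2^{-d}$ such that, for every $w$ with $|z|\leq1/4$ and $v\in\mathcal V_0$,
\[
\inf_{\hat\pi}\sup_{P\in\Pc_k}\E_P\big(\hat\pi(w)-\pi(w)\big)^2\geq c\Big(\frac dn\Big)^{2k/(2k+1)} .
\]
\end{theo}

In the models used for these two lower bounds, all quantiles are linear, $Y^*$ has a smooth, positive and bounded conditional density, and $|\ell_\tau|<3/4$ on $T$. If $U$ has law $\lambda$, they satisfy the conditions on the model in Theorem~3.2 of \cite{volgushev2020}, with parameter set $\{\gamma:\sup_x|x^T\gamma|\leq7/8\}$. Hence the power of $n$ in that theorem is optimal.

Finally, let $\hat p_w$ be the estimator studied there, with this parameter set. It is obtained by inserting smoothed maximum score estimators, computed separately at each level, into \eqref{eq:pi}. Let its kernel $K$ be compactly supported and satisfy (K1)--(K4) of that paper with order $k$ and $\int t^kK(t)\,dt\neq0$.

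\begin{prop}\label{prop:sms}
Assume (C$'$), let $U$ have law $\lambda$, and fix $d$. There is a homoskedastic model in $\Pc_k$ such that, for every $h>0$ and bandwidth $h_n=hn^{-1/(2k+1)}$,
\[
\liminf_{n\to\infty}\frac{\E\|\hat p-\pi\|^2}{R_n(\Pc_k)}\geq c\,d^{1/(2k+1)} .
\]
Here $c>0$ may also depend on $K$, but it does not depend on $h$ or $d$.
\end{prop}

Thus no choice of the bandwidth constant makes this estimator optimal in $d$ for integrated squared error. This is the type of loss used for cross-validation and in the simulations of \cite{volgushev2020}.

\section{Appendix: Proofs}

The constants $c,C$ may change from line to line. Centres of coverings need not belong to the set that is covered. We write $|\cdot|$ for the Euclidean norm, $\Bb$ for the Euclidean unit ball and $\lambda g=\int g\,d\lambda$. A law is isotropic if it has mean zero and identity covariance. We use the following known facts.

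\begin{itemize}
\item[(G1)] Log-concavity is preserved by taking marginals and by conditioning on convex sets. An isotropic log-concave density $f$ in dimension at most three satisfies $cI\{|y|\leq1/9\}\leq f(y)\leq Ce^{-c|y|}$, and $f\leq1$ in dimension one [see \citet[Section 5]{lovasz2007}; the exponential decay follows from the other bounds by log-concavity].
\item[(G2)] An isotropic log-concave density on $\R^r$ is bounded by $C^r$ [\cite{klartag2025}].
\item[(G3)] Let $S^\circ=\{\theta:\theta^Ty\leq1\mbox{ for all }y\in S\}$. Every symmetric convex body $S\subset\R^r$ satisfies $\vol(S)\vol(S^\circ)\geq c^r\vol(\Bb)^2$ [\cite{bourgain1987}].
\item[(G4)] For $0<\eta\leq1/2$ there is a set of at most $\eta^{-Cd}$ half-spaces such that every half-space $G$ satisfies $\lambda(G\triangle G')\leq\eta$ for some member $G'$ [\citet[Theorem 2.6.4]{vaart1996}].
\end{itemize}

For the lower bounds we use coordinates $y=(y_1,y')\in\R\times\R^{d-1}$ in which $\lambda$ is isotropic. Here $y'$ is the standardized version of $v$, and $y_1$ is the standardized residual of $z$ after linear regression on $v$. By Lemma~\ref{lem:pack} there is a finite set $\Theta\subset\R^{d-1}$ such that, for distinct $\theta,\theta'\in\Theta$,
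\begin{equation}\label{eq:theta}
\#\Theta\geq16^d,\qquad\sup_{\Uc}|\theta^Ty'|\leq1,\qquad|\theta|\leq d^{-1/2},\qquad|\theta-\theta'|\geq cd^{-1/2}.
\end{equation}

For the upper bounds define
\[
\Phi(t):=d\log\big(1+(dt^2)^{-1/3}\big).
\]
Since $\log(1+x)/x$ decreases, $\Phi(t)$ increases with $d$ and $\Phi(t/s)\leq s^{2/3}\Phi(t)$ for $s\geq1$. In particular, $\Phi(t)\geq\log(1+t^{-2/3})\geq\log2$ for $t\leq1$. Let $\Gc$ be the set of affine functions $g$ with $g\geq0$ on the support of $\lambda$ and $\lambda g\leq1$. Lemma~\ref{lem:polar} shows that
\begin{equation}\label{eq:G}
\log N(t,\Gc)\leq C\Phi(t),\qquad0<t\leq1,
\end{equation}
for every compactly supported log-concave density in dimension at most $d$.

\subsection{Proofs for Section~\ref{sec:ent}}

\textbf{Proof of Theorem~\ref{theo:ent}.} We begin with the upper bound, which is obtained by covering each binary digit of $F$ separately. Let $n_j(u)$ be the number of $i\in\{1,\dots,2^j-1\}$ with $q_{i2^{-j}}(u)\geq0$, so that $n_0=0$. By monotonicity these are the $n_j(u)$ largest indices. Hence $n_{j-1}=\lfloor n_j/2\rfloor$ and $2^{-j}n_j\to F$, which gives
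\[
F=\sum_{j\geq1}2^{-j}e_j,\qquad e_j:=n_j\bmod2 .
\]
Fix an integer $J\geq0$ and put
\begin{equation}\label{eq:tj}
t_j:=\begin{cases}d^{-1/2}\,2^{(k+1)(j-J)},&j\leq J,\\ d^{-1/2}\,2^{7(j-J)/4},&j>J.\end{cases}
\end{equation}
In the present proof we take $k=2$. We have $\Phi(t_j)\leq Cd(1+J-j)$ for $j\leq J$ and $\Phi(t_j)\leq d2^{-7(j-J)/6}$ for $j>J$. Therefore
\begin{equation}\label{eq:cost}
\sum_{j\geq0}2^j\Phi(t_j)\leq Cd2^J .
\end{equation}

If $t_j\leq1$, approximate the $2^j-1$ half-spaces that define $n_j$ by Lemma~\ref{lem:chain} with $t=t_j$. Let $e_j'(u)$ be the parity of the number of approximating sets that contain $u$. If $t_j>1$, put $e_j'=0$. In both cases $\|e_j-e_j'\|^2\leq Ct_j$, so that
\[
\Big\|F-\sum_j2^{-j}e_j'\Big\|\leq C\sum_j2^{-j}t_j^{1/2}\leq C2^{-J}d^{-1/4}.
\]
At most $C(J+\log d)$ indices satisfy $t_j\leq1$, and for these $\log(2^{j+1}/t_j)\leq C(J+\log d)$. By \eqref{eq:cost}, the logarithm of the number of approximations is at most
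\[
Cd2^J+Cd(J+\log d)^3\leq Cd\big(2^J+(\log d)^3\big).
\]
The upper bound follows by taking the least $J$ with $C2^{-J}d^{-1/4}\leq\eps$.

For the lower bound let $m\geq1$, $g>0$, $s_i=3i/(100m)$ and
\[
H_{i,\theta}:=\{y_1\geq s_i+g\theta^Ty'\},\qquad F_\omega:=\frac1m\sum_{i=1}^mI_{H_{i,\theta_i}},\qquad\omega=(\theta_1,\dots,\theta_m)\in\Theta^m .
\]
Let $F_0$ be the function with all $\theta_i=0$. We allow two cases:
\begin{equation}\label{eq:cases}
g\leq1/(100m),\qquad\mbox{or}\qquad m=1\mbox{ and }g\leq\sqrt d/100 .
\end{equation}
Put $S_i=\Uc\cap\{|y_1-s_i|\leq g\}$ in the first case and $S_1=\Uc$ in the second. By \eqref{eq:theta}, the functions $y_1-s_i-g\theta_i^Ty'$ decrease in $i$ on $\Uc$. Using the $i$th of them as $q_s$ for $s\in(1-i/m,1-(i-1)/m]$ shows that $F_\omega\in\Qc$. The sets $S_i$ are disjoint, $F_\omega=F_0$ outside their union, and on $S_i$ the function $F_\omega$ depends only on $\theta_i$.

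We claim that, for distinct $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:sep}
\lambda(H_{i,\theta}\triangle H_{i,0})\leq Cgd^{-1/2},\qquad\lambda(H_{i,\theta}\triangle H_{i,\theta'})\geq cgd^{-1/2}.
\end{equation}
The first bound follows from Lemma~\ref{lem:dis}. For the second, let $\zeta$ be the projection of $y'$ on the span of $\theta,\theta'$. If $|\zeta|\leq1/20$ and $y_1$ lies between the two thresholds, then $|(y_1,\zeta)|\leq1/9$. By (G1), the probability in question is therefore at least
\[
c\int_{|\zeta|\leq1/20}g|(\theta-\theta')^T\zeta|\,d\zeta\geq cg|\theta-\theta'| .
\]

Now take $g=1/(100m)$. A greedy choice gives at least $(\#\Theta)^{m/2}2^{-m}\geq e^{md}$ vectors $\omega$ that differ pairwise in at least $m/2$ coordinates. By \eqref{eq:sep}, the corresponding functions are at distance at least $cm^{-1}d^{-1/4}$ from each other. Take the largest $m$ for which this exceeds $2\eps$. \hfill$\Box$

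\begin{lemma}\label{lem:dis}
Let $q,g$ be affine, and let $q$ have standard deviation $\sigma>0$ under $\lambda$. Then $\lambda(\{q\geq0\}\triangle\{q+g\geq0\})\leq C\|g\|/\sigma$.
\end{lemma}

\noindent\textbf{Proof.} This is a standard two-dimensional argument [compare \cite{balcan2013}]. There is an isotropic two-dimensional marginal $\zeta$ such that $q=\lambda q+\sigma\zeta_1$ and $g$ is affine in $\zeta$. The set in question is contained in $\{|q|\leq\|g\|(1+|\zeta|)\}$. Its part with $j\leq|\zeta|<j+1$ has area at most $4(j+1)(j+2)\|g\|/\sigma$. The density there is at most $Ce^{-cj}$, and we sum over $j\geq0$. \hfill$\Box$

\begin{lemma}\label{lem:chain}
Let $\lambda$ be as in the first part of Theorem~\ref{theo:ent}, $m\geq1$ and $0<t\leq1$. Consider all sequences $H_i=\{q_i\geq0\}$, where $q_1\leq\dots\leq q_m$ on $\Uc$ and each $q_i$ is affine. There is a collection of at most
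\[
\exp\big(Cm\Phi(t)+Cd\log^2(2m/t)\big)
\]
sequences of sets such that every $(H_i)$ satisfies $\sum_i\lambda(H_i\triangle H_i')\leq Ct$ for some member $(H_i')$. The constant $C$ is universal.
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: monotone sequences of affine functions.} We show that affine sequences with $0=g_0\leq g_1\leq\dots\leq g_m$ on $\Uc$ and $\lambda g_m\leq1$ can be approximated with $\sum_i\|g_i-g_i'\|\leq Ct$ from a collection of size $\exp(Cm\Phi(t))$.

For $l\geq0$ with $2^l\leq m$, let $M_l=\lfloor m2^{-l}\rfloor$ and consider the increments
\[
D_{l,j}=g_{j2^l}-g_{(j-1)2^l},\qquad j=1,\dots,M_l .
\]
They are non-negative and $\sum_j\lambda D_{l,j}\leq1$. The integers $r_j=\lceil M_l\,\lambda D_{l,j}\rceil$ have sum at most $2M_l$, so there are at most $8^{M_l}$ possibilities for them. Moreover, $D_{l,j}\in(r_j/M_l)\Gc$. Apply \eqref{eq:G} with radius $t2^{-5l/4}$. This approximates the increments of level $l$ with total error at most $2t2^{-5l/4}$. The logarithm of the number of choices is at most
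\[
CM_l\Phi(t2^{-5l/4})\leq Cm2^{-l/6}\Phi(t).
\]
Now $g_i$ is the sum of $D_{l,\lfloor i2^{-l}\rfloor}$ over the non-zero binary digits $l$ of $i$. Each increment of level $l$ is used by at most $2^l$ indices $i$. The total error is thus at most $2t\sum_l2^{-l/4}$. Summing the last display over $l$ completes this step.

\emph{Step 2: balanced sequences.} Suppose that $1/8\leq\lambda(H_i)\leq7/8$ for all $i$. Let $\sigma_i>0$ be the standard deviation of $q_i$. By (G1) the density of $q_i$ is at most $1/\sigma_i$, so each of the sets $\{\pm q_i\geq\sigma_i/16\}$ has probability at least $1/16$. Chebyshev's inequality gives $|\lambda q_i|\leq\sqrt8\sigma_i$. Thus the positive and negative parts satisfy
\[
\sigma_i/256\leq\lambda q_i^{\pm}\leq\|q_i\|\leq3\sigma_i .
\]
Since $\lambda q_i^+$ increases and $\lambda q_i^-$ decreases with $i$, all ratios $\sigma_i/\sigma_1$ lie between $1/768$ and $768$.

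Rescale so that $\sigma_1=1$. Then $\|q_1\|\leq3$ and $q_i=q_1+Cg_i$ with $(g_i)$ as in Step 1. Approximate $q_1$ within $t/m$ by a net of a ball in dimension $d+1$. By Step 1 and Lemma~\ref{lem:dis}, we obtain $\sum_i\lambda(H_i\triangle H_i')\leq Ct$ from a collection of size
\begin{equation}\label{eq:bal}
\exp\big(Cm\Phi(t)+Cd\log(2m/t)\big).
\end{equation}

\emph{Step 3: general sequences.} Replace sets of probability at most $t/m$ by the empty set, and sets of probability at least $1-t/m$ by $\Uc$. This causes a total error of at most $t$. Treat the indices with $1/8<\lambda(H_i)<7/8$ by Step 2. Divide the remaining indices with $\lambda(H_i)\leq1/8$ into the groups
\[
I_j=\{i:2^{-j-1}<\lambda(H_i)\leq2^{-j}\},\qquad j\geq3 .
\]

Consider a non-empty group. Translating the boundary of its largest member gives a half-space $G$ with $\lambda(G)=2^{1-j}$ that contains all its members within $\Uc$. Choose $G'$ from (G4) with $\eta=t/(8m)\leq2^{-j}/8$. Then
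\[
\frac3{17}\leq\frac{\lambda(H_i\cap G')}{\lambda(G')}\leq\frac8{15},\qquad i\in I_j .
\]
The conditional law $\lambda(\cdot|G')$ is log-concave, so Step 2 applies to it. It yields sets $H_i'\subset G'$ with
\[
\sum_{i\in I_j}\lambda(H_i\triangle H_i')\leq Ct2^{-j}+\eta\,\#I_j .
\]
These errors sum to at most $Ct$. The indices with $\lambda(H_i)\geq7/8$ are handled in the same way, using $-q_i$ in reverse order.

There are at most $C\log(2m/t)$ groups, and each is an interval of indices. Its end points and its half-space $G'$ can be chosen in at most $\exp(Cd\log(2m/t))$ ways. The lemma follows by applying \eqref{eq:bal} to each group, with its size in place of $m$. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:rough}}

\textbf{Proof of Theorem~\ref{theo:rough}.} By \eqref{eq:pi}, $\pi=1-b+(b-a)F$ with $F\in\Qc$. Apply Theorem~\ref{theo:ent} and Lemma~\ref{lem:upper} with $\eps=d^{-1/4}/m_0$. The upper bound follows, because $\eps^2\leq dm_0/n$ and $\log n\leq C(m_0+\log d)$.

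For the lower bound we use the functions $F_\omega$ from the proof of Theorem~\ref{theo:ent}, with
\[
m=\max\big\{1,\lfloor(nd^{-3/2})^{1/3}\rfloor\big\},\qquad g=\eta m^2d^{3/2}/n,\qquad0<\eta\leq1/100 .
\]
The first case of \eqref{eq:cases} holds if $n\geq d^{3/2}$, and the second holds otherwise.

Let $(q_s)$ be the family that defines $F_\omega$. Put $Q_\tau=q_{(\tau-a)/(b-a)}$ for $a<\tau\leq b$. For a large constant $M$, put $Q_\tau=y_1-M$ for $\tau\leq a$ and $Q_\tau=y_1+M$ for $\tau>b$. On $\Uc$, the map $\tau\mapsto Q_\tau$ is non-decreasing and left-continuous. It is therefore the conditional quantile function of $Y^*=Q_\xi(U)$, where $\xi$ is uniform on $(0,1)$ and independent of $U$. This model belongs to $\Pc_0$ and has $p=\pi=1-b+(b-a)F_\omega$.

We have $m^{-2}gd^{-1/2}=\eta d/n$. By \eqref{eq:sep}, Lemma~\ref{lem:fano} applies for a small constant $\eta$, with $\Delta=c\eta d/n$. Since $m\asymp m_0$, the lower bound follows. \hfill$\Box$

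\begin{lemma}\label{lem:upper}
Assume (C) and let $\Pc\subset\Pc_0$. If the functions $\pi$ of the models in $\Pc$ can be covered by $N$ balls of radius $\eps$, then
\[
R_n(\Pc)\leq C\Big(\eps^2+\frac{\log N+d\log n}{n}\Big),
\]
where $C$ depends only on $\kappa$.
\end{lemma}

\noindent\textbf{Proof.} Truncate the centres of the balls to $[1-b,1-a]$. For each centre $f$ and each pair $G,G'$ from (G4) with $\eta=1/n$, form the function that equals $1-a$ on $G$, equals $f$ on $G'\setminus G$, and equals $1-b$ elsewhere. Let $\Fc$ be the resulting set, and let $\hat\pi$ minimize $\sum_i(Y_i-f(W_i))^2$ over $f\in\Fc$.

Put $\xi_f=(Y-f(W))^2-(Y-\pi(W))^2$. For $f\in\Fc$ we have $(f-\pi)(\pi-p)\geq0$, and hence
\[
\Ec(f):=\E\xi_f=\E(f-\pi)^2+2\E(f-\pi)(\pi-p)\geq\E(f-\pi)^2\geq\|f-\pi\|^2/\kappa .
\]
Also $|\xi_f|\leq1$ and $\E\xi_f^2\leq4\Ec(f)$. By Bernstein's inequality, with probability at least $1-2e^{-x}\#\Fc$, the sample mean of every $\xi_f$ is within $\Ec(f)/2+Cx/n$ of $\Ec(f)$. Integrating over $x$ gives
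\[
\E\,\Ec(\hat\pi)\leq3\min_{f\in\Fc}\Ec(f)+C\log(2\#\Fc)/n .
\]

Let $H_\tau=\{q_\tau\geq0\}$. Then $\pi=1-a$ on $H_a$, $\pi=1-b$ outside $H_b$, and $\pi=p$ on $H_b\setminus H_a$. Choose $G,G'$ within $1/n$ of $H_a,H_b$, and a centre $f$ within $\eps$ of $\pi$. Outside a set of $\lambda$-measure $2/n$, the resulting $f^*\in\Fc$ satisfies $|f^*-\pi|\leq|f-\pi|$ and $(f^*-\pi)(\pi-p)=0$. Thus $\Ec(f^*)\leq\kappa(\eps^2+6/n)$. \hfill$\Box$

\begin{lemma}\label{lem:fano}
Assume (C), and let $S_1,\dots,S_m$ be disjoint sets. Let $p_\omega$, $\omega\in\Theta^m$, be the choice probabilities of models in $\Pc$. Suppose that they agree with a function $p_0$ outside $\bigcup_iS_i$, and that on $S_i$ we have $p_\omega=p_{i,\theta_i}$. Suppose also that $p_0$ and all $p_{i,\theta}$ take values in $[1-b,1-a]$ on $S_i$. If, for all $i$ and all distinct $\theta,\theta'\in\Theta$,
\[
\int_{S_i}(p_{i,\theta}-p_0)^2d\lambda\leq\frac{a(1-b)}{\kappa}\,\frac dn,\qquad\int_{S_i}(p_{i,\theta}-p_{i,\theta'})^2d\lambda\geq\Delta,
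\]
then $R_n(\Pc)\geq m\Delta/8$.
\end{lemma}

\noindent\textbf{Proof.} Let $\omega$ be uniform on $\Theta^m$, and condition on all coordinates except $\theta_i$. Compare the law of the sample with the law obtained by using $p_0$ on $S_i$. Since $p_0(1-p_0)\geq a(1-b)$ there, the Kullback--Leibler divergence is at most $d$. By Fano's inequality, every estimator of $\theta_i$ errs with probability at least $1-(d+\log2)/(d\log16)\geq1/2$. Apply this to the $\theta$ for which $p_{i,\theta}$ is closest to $\hat\pi$ on $S_i$. An error forces a loss of at least $\Delta/4$ on $S_i$, and we sum over $i$. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:smooth}}

\textbf{Proof of Theorem~\ref{theo:smooth}.} We first cover the functions $(\tau,v)\mapsto\ell_\tau(v)$ in $L^2(d\tau\otimes\nu)$. Divide $T$ into $2^j$ equal intervals. On each of them, let $P_j$ be the Taylor polynomial in $\tau$ of degree $k-1$ of $\ell_\tau-\ell_a$ at the left end point. Put $P_{-1}=0$. By (R),
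\[
\ell=\ell_a+\sum_{j\geq0}(P_j-P_{j-1}),\qquad|P_j-P_{j-1}|\leq C2^{-jk}.
\]
Rescale an interval of level $j$ to $[0,1]$. There $P_j-P_{j-1}$ is a polynomial whose $k$ coefficients are affine in $v$ and bounded by $C2^{-jk}$ on the support of $\nu$.

If an affine function satisfies $|g|\leq1$, then $(1+g)/2\in\Gc$. Take $t_j$ from \eqref{eq:tj}. By \eqref{eq:G} for $\nu$, each coefficient can be approximated within $C2^{-jk}t_j$ from a set of size $\exp(C\Phi(t_j))$. When $t_j>1$ we use the approximation zero. The total error is at most
\[
C\sum_j2^{-jk}t_j\leq C2^{-Jk}d^{-1/2}=:\eps .
\]
The function $\ell_a$ can be approximated within $\eps$ from a set of size $\exp(Cd(J+\log d))$. By \eqref{eq:cost}, the logarithm of the size of the whole covering is at most $Cd(2^J+\log d)$.

After doubling the radius we may take the centres to come from models in $\Pc_k$. Lemma~\ref{lem:inv} then gives a covering of the functions $\pi$ with the same size and radius $C\eps$. Choose $J$ with $2^J\leq m_k<2^{J+1}$. Then $\eps^2\leq Cdm_k/n$ and $\log n\leq C(m_k+\log d)$, so Lemma~\ref{lem:upper} yields the upper bound.

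For the lower bound put $\bar\tau=(a+b)/2$. Let $Q$ be the quantile function of a law with a smooth, positive and bounded density, chosen so that $Q(\tau)=\tau-\bar\tau$ in a neighbourhood of $T$. Fix a smooth function $\varphi$ with support in $(-1/2,1/2)$ and $\varphi(0)=1$. Divide $T$ into $m=\lfloor m_k\rfloor$ intervals $T_i$ with centres $\tau_i$ and length $\delta=(b-a)/m$. For $\omega\in\Theta^m$ define
\begin{equation}\label{eq:bump}
\ell_\tau(v)=Q(\tau)+\eta\delta^k\sum_{i=1}^m\varphi\Big(\frac{\tau-\tau_i}{\delta}\Big)\theta_i^Ty' .
\end{equation}
By \eqref{eq:theta}, the first $k$ derivatives of the perturbation are bounded by $1/2$ if $\eta$ is a small constant. Hence $Y^*=Z+\ell_\xi(V)$, with $\xi$ uniform and independent of $U$, defines a model in $\Pc_k$.

Let $p_0$ be the choice probability without perturbation, and put $S_i=\{-z\in Q(T_i)\}$. The perturbation vanishes at the end points of each $T_i$, so the choice probabilities have the structure required in Lemma~\ref{lem:fano}. Since $Q(T_i)\subset[-1,1]$, Lemma~\ref{lem:inv} on $T_i$ gives
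\[
\int_{S_i}(p_{i,\theta}-p_{i,\theta'})^2d\lambda\asymp\eta^2\delta^{2k+1}|\theta-\theta'|^2,\qquad\theta,\theta'\in\Theta\cup\{0\}.
\]
Here $\delta^{2k+1}\asymp d^2/n$. For small $\eta$, Lemma~\ref{lem:fano} therefore applies with $\Delta=c\eta^2d/n$. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Theorem~\ref{theo:point}.} Take $S$ and $c_1$ from Lemma~\ref{lem:pack}, and let $\mathcal V_0=\{y'\notin c_1S\}$. Denote the given point by $(z_0,y_0')$. By the bipolar theorem there is $\theta\in S^\circ$ with $\theta^Ty_0'\geq c_1$. With $\delta=(b-a)(d/n)^{1/(2k+1)}$, compare
\[
\ell^0_\tau=Q(\tau)-z_0,\qquad\ell^1_\tau=\ell^0_\tau+\eta\delta^k\varphi\big((\tau-\bar\tau)/\delta\big)\theta^Ty' .
\]
As for \eqref{eq:bump}, both define models in $\Pc_k$ when $\eta$ is small. Their choice probabilities differ only where both lie in $[1-b,1-a]$. By Lemma~\ref{lem:inv}, the Kullback--Leibler divergence between the two samples is at most $Cn\eta^2\delta^{2k+1}|\theta|^2\leq C\eta^2$, which we make smaller than $1/2$.

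At the given point, $z_0+\ell^0_{\bar\tau}=0$ and $z_0+\ell^1_{\bar\tau}\geq c_1\eta\delta^k$. The function $\tau\mapsto z_0+\ell^1_\tau$ has its zero in $T$ and has derivative at most $3/2$ there. The two values of $\pi$ therefore differ by at least $2c_1\eta\delta^k/3$. Le Cam's two-point bound completes the proof. \hfill$\Box$

\bigskip\noindent
\textbf{Proof of Proposition~\ref{prop:sms}.} Let $Y^*=Z+e$, where $e$ is independent of $U$ and has a smooth, positive and bounded density. Choose its distribution function to be $F_e(t)=\bar\tau+t+\eta t^k$ in a neighbourhood of $F_e^{-1}(T)$. For a small constant $\eta>0$ this model belongs to $\Pc_k$.

Fix $w$ with $\tau:=F_e(-z)\in(a,b)$. The matrix $Q_0(\tau)$ in Theorem~2.5 of \cite{volgushev2020} equals $\frac12F_e'(-z)\E XX^T$. Write $y_i'$ for the standardized version of $V_i$. The linear representations in Theorems 2.5 and 3.2 of that paper then combine to
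\[
\hat p_w-p_w=\frac2{nh_n}\sum_{i=1}^n\big(Y_i-(1-\tau)\big)\big(1+y'^Ty_i'\big)K\Big(\frac{Z_i-z}{h_n}\Big)+o_P\big((nh_n)^{-1/2}\big).
\]
For large $n$ the leading term has mean $\pm\eta h_n^k\int t^kK(t)\,dt$. By the central limit theorem, $n^{k/(2k+1)}(\hat p_w-p_w)$ converges to a normal law with second moment
\[
\eta^2h^{2k}\Big(\int t^kK(t)\,dt\Big)^2+\frac{2\tau(1-\tau)(1+|y'|^2)}{h}\int K^2(t)\,dt .
\]
The admissible values of $z$ form an interval of length at least $(b-a)/2$, and $\int(1+|y'|^2)\,d\nu=d$. The portmanteau theorem and Fatou's lemma give
\[
\liminf_{n\to\infty}n^{2k/(2k+1)}\E\|\hat p-\pi\|^2\geq c(h^{2k}+d/h)\geq c\,d^{2k/(2k+1)}.
\]
Now divide by the upper bound in Theorem~\ref{theo:smooth}. \hfill$\Box$

\begin{lemma}\label{lem:inv}
Let $\ell,\tilde\ell$ be functions on a compact interval with derivatives in $[1/L,L]$. Let $D(z)$ be the length of the set $E_z$ of those $\tau$ for which exactly one of $z+\ell_\tau$ and $z+\tilde\ell_\tau$ is non-negative. Then $\int_\R D^2dz\leq L\int(\ell-\tilde\ell)^2d\tau$. If $\ell=\tilde\ell$ at both end points, then also $\int_\R D^2dz\geq L^{-1}\int(\ell-\tilde\ell)^2d\tau$.
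\end{lemma}

\noindent\textbf{Proof.} If $D(z)>0$, then $E_z$ is an interval with end points $\tau_1<\tau_2$ on which, say, $\ell\geq-z>\tilde\ell$. For $\tau\in E_z$,
\[
\ell_\tau-\tilde\ell_\tau\geq(\ell_\tau-\ell_{\tau_1})+(\tilde\ell_{\tau_2}-\tilde\ell_\tau)\geq D(z)/L .
\]
Under the end point condition we have $\ell_{\tau_1}=\tilde\ell_{\tau_2}=-z$. The first inequality is then an equality, and $\ell_\tau-\tilde\ell_\tau\leq LD(z)$. Both claims follow from the identity $\int_\R\int_{E_z}|\ell-\tilde\ell|\,d\tau\,dz=\int(\ell-\tilde\ell)^2d\tau$. \hfill$\Box$

\appendix
\section{Technical details}

\begin{lemma}\label{lem:pack}
Assume (C). There are a symmetric convex body $S\subset\R^{d-1}$ and a constant $c_1>0$ with the following properties. Every $\theta\in S^\circ$ satisfies $|\theta|\leq d^{-1/2}$ and $\sup_\Uc|\theta^Ty'|\leq1$. The body $S^\circ$ contains a set $\Theta$ as in \eqref{eq:theta}. Finally, $\lambda(y'\in c_1S)\leq2^{-d}$. All constants depend only on $\rho$.
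\end{lemma}

\noindent\textbf{Proof.} We work in the coordinates $y$, so that $0\in\Uc$ and $\vol(\Uc)\leq\rho^d$. Let $\Uc'$ be the projection of $\Uc$ on the coordinates $y'$, and put $S=\Uc'-\Uc'+\sqrt d\,\Bb$. The first property is immediate.

The set $\Uc_0=\Uc\cap\sqrt{2d}\,\Bb$ has probability at least $1/2$, so its volume is at least $c^d$ by (G2). Translates of $\Uc_0$ by points of $\Uc$ lie in $2\Uc$. A maximal disjoint family of them thus has at most $C^d$ members, and it follows that $\Uc$ is covered by $C^d$ balls of radius $2\sqrt{2d}$. Hence $S$ is covered by $C^{2d}$ balls of radius $7\sqrt d$. With $r=d-1\geq d/2$ we obtain
\[
\vol(S)\leq(C\sqrt d)^r\vol(\Bb)\leq C^r .
\]
By (G3), $\vol(S^\circ)\geq(c/\sqrt d)^r\vol(\Bb)$. A maximal $c/(256\sqrt d)$-separated subset of $S^\circ$ therefore has at least $256^r\geq16^d$ points. Finally, (G2) for the law of $y'$ gives $\lambda(y'\in c_1S)\leq(Cc_1)^r$, which is at most $2^{-d}$ for small $c_1$. \hfill$\Box$

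\bigskip
The main estimate \eqref{eq:polar} of the next lemma also follows from the sharper Theorem~6.1 of \cite{brazitikos2026b}. We include a short proof that uses only published results. The comparison with a Gaussian vector goes back to \cite{eldan2014} and \cite{bizeul2025}, and its local use for covering numbers is taken from \cite{paouris2026}. As in \cite{guan2024} and \cite{brazitikos2026a}, covariances are controlled by the following inequality of \cite{klartag2023}.

\begin{itemize}
\item[(G5)] Let $\zeta$ have a density $e^{-\psi}$ such that $\psi(x)-s|x|^2/2$ is convex, where $s>0$, and let $\Cov\zeta\preceq\mathrm{Id}$. Then $\mathrm{Var}\,f(\zeta)\leq s^{-1/2}\E|\nabla f(\zeta)|^2$ for all smooth $f$.
\end{itemize}

\begin{lemma}\label{lem:polar}
The bound \eqref{eq:G} holds, with a universal constant, for every compactly supported log-concave density on $\R^r$, $1\leq r\leq d$.
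\end{lemma}

\noindent\textbf{Proof.} We may assume that $\lambda$ is isotropic, with support $\Uc$. Every $g\in\Gc$ has the form $\alpha(1-\theta^Ty)$ with $\alpha\in[0,1]$ and $\theta\in\Uc^\circ$, and (G1) gives $\Uc^\circ\subset9\Bb$. We shall prove that the Euclidean covering numbers satisfy
\begin{equation}\label{eq:polar}
\log N(t,\Uc^\circ)\leq Cr(t\sqrt r)^{-2/3},\qquad t\geq r^{-1/2}.
\end{equation}
For smaller $t$, covering each ball of radius $r^{-1/2}$ then gives the bound $Cr+r\log(3/(t\sqrt r))$. Both bounds are at most $Cr\log(1+(rt^2)^{-1/3})\leq C\Phi(t)$. A grid for $\alpha$ adds $\log(C/t)\leq C\Phi(t)$. So \eqref{eq:polar} implies the lemma.

We use the stochastic localization of \cite{eldan2013} in the form of \cite{lee2024}. It provides random probability measures $\lambda_s(dy)\propto\exp(\vartheta_s^Ty-s|y|^2/2)\lambda(dy)$ with $\lambda_0=\lambda$. Their means $\mu_s\in\Uc$ and covariances $A_s$ satisfy
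\[
d\mu_s=A_s\,dB_s,\qquad dA_s=\sum_{i=1}^r\Gamma_{i,s}\,dB_{i,s}-A_s^2\,ds,
\]
where $B$ is a standard Brownian motion and
\[
\Gamma_{i,s}=\int(y-\mu_s)_i\,(y-\mu_s)(y-\mu_s)^T\lambda_s(dy).
\]
All coefficients are bounded, since $\Uc$ is compact. In particular, $\E\mu_s=0$ and $\E\tr A_s\leq r$.

\emph{Step 1: few eigenvalues of $A_s$ are small.} Put $R_s=(\mathrm{Id}+A_s)^{-1}$ and $M_i=R_s^{1/2}\Gamma_{i,s}R_s^{1/2}$. It\^o's formula gives
\[
\frac d{ds}\E\tr R_s=\E\tr(R_s^2A_s^2)+\sum_i\E\tr(R_sM_i^2)\leq r+\sum_i\E\tr M_i^2 .
\]
Under $\lambda_s$, the vector $\zeta=R_s^{1/2}(y-\mu_s)$ satisfies the assumptions of (G5), because $R_s\preceq\mathrm{Id}$ and $R_sA_s\preceq\mathrm{Id}$. Taking covariances under $\lambda_s$, we obtain
\[
\tr M_i^2=\Cov(y_i,\zeta^TM_i\zeta)\leq\big((A_s)_{ii}\cdot4s^{-1/2}\tr M_i^2\big)^{1/2}.
\]
Thus $\sum_i\tr M_i^2\leq4s^{-1/2}\tr A_s$, and so $\E\tr R_s\leq r/2+9r\sqrt s$ for $s\leq1$. For $x\geq0$,
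\[
\frac1{1+x}-\frac12+\frac{x-1}4=\frac{(1-x)^2}{4(1+x)}\geq\frac{(1-x)_+^2}8 .
\]
Applying this to the eigenvalues of $A_s$ yields
\begin{equation}\label{eq:small}
\E\tr(\mathrm{Id}-A_s)_+^2\leq72r\sqrt s,\qquad s\leq1 .
\end{equation}

\emph{Step 2: Gaussian comparison.} Fix $0<\sigma\leq1$ and put $e_s=\int_0^s(\mathrm{Id}-A_v)_+\,dB_v$. By \eqref{eq:small}, $\E|e_\sigma|\leq7\sqrt r\sigma^{3/4}$. The martingale $\mu_s+e_s$ has a symmetric diffusion coefficient $\tilde A_s\succeq\mathrm{Id}$.

Let $\gamma$ be standard normal in $\R^r$, and let $f$ be convex and Lipschitz. The function $f_s(x)=\E f(x+\sqrt{\sigma-s}\,\gamma)$ is convex in $x$. For $s<\sigma$, the process $f_s(\mu_s+e_s)$ has drift $\frac12\tr((\tilde A_s^2-\mathrm{Id})\nabla^2f_s)\geq0$. Hence $\E f(\sqrt\sigma\gamma)\leq\E f(\mu_\sigma+e_\sigma)$.

Now let $D=\Uc^\circ\cap(\theta_0+t\Bb)$ be non-empty, with $t\geq r^{-1/2}$, and take $f(x)=\sup_{\theta\in D}(\theta-\theta_0)^Tx$. Since $\mu_\sigma\in\Uc$, we have $f(\mu_\sigma+e_\sigma)\leq1-\theta_0^T\mu_\sigma+t|e_\sigma|$. With $\sigma=(t\sqrt r)^{-4/3}$ this gives
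\[
\E f(\gamma)\leq\sigma^{-1/2}\big(1+7t\sqrt r\sigma^{3/4}\big)=8(t\sqrt r)^{2/3}.
\]
By Sudakov's inequality,
\[
\log N(t/2,D)\leq Ct^{-2}(\E f(\gamma))^2\leq Cr(t\sqrt r)^{-2/3}.
\]
This bounds $\log N(t/2,\Uc^\circ)-\log N(t,\Uc^\circ)$. Summing over the radii $2t,4t,\dots$ proves \eqref{eq:polar}. \hfill$\Box$

\end{document}
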